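# On the rate of convergence of t-branch split closures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük showed that a mixed-integer set with $n$ integer variables can have unbounded rank with respect to $(n-1)$-branch split cuts, and asked about a super-linear number $t$ of branches. We determine how fast the iterated $t$-branch split closures converge in that regime. Fix $\varepsilon\in(0,1)$, let $n$ be large, and let $n^{1+\varepsilon}\le t\le 2^{(1-\varepsilon)n}$. For every mixed-integer set with a bounded polyhedral relaxation, the violation of a valid inequality after $k$ rounds is at most $t^{-\Omega(k/n)}$ times a constant depending on the instance. For some such set with one continuous variable, it is at least a constant times $t^{-O(k/n)}$ for every $k$. The implied constants depend only on $\varepsilon$. Thus, in the worst case and in the long run, each halving of the violation takes $\Theta(n/\log t)$ rounds.

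## 1 Introduction and definitions

Cook, Kannan and Schrijver [5] found a mixed-integer set in three variables whose convex hull is not reached by finitely many rounds of split cuts. Li and Richard [13] proposed the stronger $t$-branch split cuts, and conjectured that a version of this example with $n$ integer variables resists them for $t=n-1$. Dash and Günlük [9] proved the conjecture. Their proof shows that each round preserves a positive fraction of the violation of a certain inequality, but gives no estimate of this fraction.

We strengthen their theorem by finding, up to a constant factor in the exponent, the largest fraction that can be preserved per round, for $t$ ranging from $n^{1+\varepsilon}$ to $2^{(1-\varepsilon)n}$. The progress per round turns out to be only logarithmic in $t$. For example, replacing $n^2$ branches by $n^{100}$ improves the worst-case speed by just a constant factor.

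### 1.1 t-branch split closures

We work in $\mathbb R^n\times\mathbb R^l$ and call the points of $\mathbb Z^n\times\mathbb R^l$ *mixed-integer points*. For $a\in\mathbb Z^n$ and $\gamma\in\mathbb Z$, the *split set*
$$S(a,\gamma)=\{(x,y):\gamma<a^Tx<\gamma+1\}$$
contains no such point. We allow $a=0$, which gives the empty set. A *$t$-branch split disjunction* is the complement of a union of $t$ split sets. For a compact convex set $Q$, put $Q_t^{[0]}=Q$ and
$$Q_t^{[k+1]}=\bigcap_D\operatorname{conv}\big(Q_t^{[k]}\cap D\big),$$
where $D$ ranges over all $t$-branch split disjunctions.

We use three immediate consequences of the definition.

- The closure is monotone in $Q$ and contains the convex hull of the mixed-integer points of $Q$.
- It commutes with appending variables fixed at constant values, provided that the integer variables among them are fixed at integers.
- If $t$ split sets cover the points of $Q$ that violate a linear inequality, then that inequality is valid for $Q_t^{[1]}$.

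### 1.2 Earlier work on rank and convergence

For a polytope $X\subseteq\mathbb R^n$ and a point $w\in X$, let
$$L(X,w)=\operatorname{conv}\big((X\times\{0\})\cup\{(w,1)\}\big).$$
Up to scaling of the last coordinate, the examples in [5, 9, 13] are pyramids of this form, and so is ours. Dash, Günlük and Morán [10] extended the theorem of [9] to $(n-1)$-dimensional lattice cuts. Dash, Dobbs, Günlük, Nowicki and Świrszcz [7] showed that some $t$ depending only on $n$ yields every facet of the mixed-integer hull as a single $t$-branch split cut, and that this $t$ must be at least exponential. Their lower bound concerns one cut rather than repeated rounds. For fixed $t$, Dash and Dubey [8] gave polytopes in the 0-1 cube with $O(n)$ inequalities and rank $\Omega(n)$.

On the positive side, the split closures of a rational polyhedron converge to its mixed-integer hull, by results of Owen and Mehrotra [17] and of Del Pia and Weismantel [11]. Bhardwaj and Narayanan [4] recently proved that the split rank of a *pure* integer program is polynomial in its encoding length. They enlarge the relaxation slightly and derive cuts from tangents to a barrier function. Our upper bound uses this scheme as well, with a different barrier and a covering lemma that takes advantage of many branches.

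### 1.3 The worst-case rate

Let $Q\subseteq\mathbb R^n\times\mathbb R^l$ be a polytope, and let $g$ be an affine function with $g\le0$ at all mixed-integer points of $Q$. Define
$$\operatorname{gap}_{t,k}(Q,g)=\max\Big(\{0\}\cup\{g(z):z\in Q_t^{[k]}\}\Big),\qquad
\operatorname{rate}(n,t)=\sup_{l,Q,g}\ \limsup_{k\to\infty}\ \operatorname{gap}_{t,k}(Q,g)^{1/k}.$$
In this notation, the proof in [9] shows that $\operatorname{rate}(n,n-1)>0$.

Throughout, $\log$ has base two and $\ln$ is the natural logarithm.

## 2 Main result

We prove that $\operatorname{rate}(n,t)=t^{-\Theta(1/n)}$ for fixed $\varepsilon$, large $n$, and $n^{1+\varepsilon}\le t\le2^{(1-\varepsilon)n}$. The lower bound is Theorem 2.6, and it holds for all $2\le t\le 2^{(1-\varepsilon)n}$. The upper bound is Theorem 2.10.

### 2.1 A set with slowly converging closures

We construct a cyclic sequence of polytopes $o+Z_j$. In each nontrivial one, the point $o$ survives $m$ rounds of cuts, where $m$ is of order $n/\log t$. We then join these polytopes so that passing from one to the next costs a constant factor $\theta$ in height. The difficulty is to join them without creating integer points. They must share most of their coordinates, since separate coordinates would cost a further factor of $\log t$ in the dimension.

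Fix integers $s\ge4$ and $r,m\ge1$, and put
$$d=sr,\qquad N=2^{sd},\qquad \theta=\frac1{2^{6s^2}+1}.$$
For $h\in\{0,\dots,2^d-1\}^s$, let $b(h)\in\{0,1\}^{sd}$ list the binary digits of its entries. We also regard $b(h)$ as an $s$-tuple of polynomials of degree less than $d$ in a variable $\xi$, so that its value at $\xi=2$ is $h$. The first lemma combines the greedy construction of a code with Behrend's device of restricting to a sphere [3].

**Lemma 2.1.** *There are a set $H\subseteq\{0,\dots,2^d-1\}^s\setminus\{0\}$ and a function $\phi:H\to\{1,\dots,N^2\}$ such that:*

1. *$|H|\ge 2^{(s^2-2s-1)r}/s$;*
2. *all elements of $H$ have the same Euclidean norm;*
3. *$b(h)$ and $b(h')$ differ in more than $36\theta sd$ positions for distinct $h,h'\in H$;*
4. *no affine function of $b(h)$ equals $\phi(h)$ for more than $2sd+2$ elements $h\in H$.*

*Proof.* The binary entropy of $p$ is at most $2\sqrt p$. Hence a Hamming ball of radius $36\theta sd$ has at most $2^{12\sqrt\theta s^2r}\le2^r$ points, and greedy selection gives at least $2^{sd-r}$ vectors with property 3. Their squared norms take at most $s4^d$ values. Let $H$ be a largest class with a common norm. It has properties 1–3, and $0\notin H$ because $|H|>1$.

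Choose the values of $\phi$ independently and uniformly. Among any $2sd+3$ vectors $b(h)$, the values of an affine function on some $sd+1$ of them determine its other values. So $\phi$ agrees with an affine function on this set with probability at most $N^{-2(sd+2)}$. There are at most $N^{2sd+3}$ such sets, and thus property 4 fails with probability at most $1/N$. ∎

Let $E$ be the space with the following coordinates, all of which are integer variables:

- one coordinate $z_0$;
- coordinates $z_{j,\ell}$ for $0\le j<r$ and $1\le\ell\le m$;
- for $1\le\ell\le m$, the coefficients of an $s$-tuple $f_\ell$ of polynomials of degree less than $d+r$.

Then $\dim E=1+mr(s^2+s+1)$. We write $z_{j,0}=z_0$ for every $j$. Let $o$ be the point with $z_0=1/2$ and all other coordinates zero. For $0\le j<r$, $1\le \ell\le m$ and $h\in H$, let $v_{j,\ell}(h)$ be the vector with
$$z_{j,\ell-1}=\tfrac12,\qquad z_{j,\ell}=\phi(h)+\tfrac12,\qquad f_\ell=(\xi-2)^j\,b(h),$$
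and zeros elsewhere. Define the Minkowski sums
$$Z_j=\sum_{\ell=1}^m\operatorname{conv}\{\pm v_{j,\ell}(h):h\in H\}\quad(0\le j<r),$$
and let $Z_j=\{0\}$ for $r\le j<2r$. Indices of $Z_j$ are read modulo $2r$. We call $0,\dots,r-1$ the *active* indices and the others *idle*.

The next proof is a midpoint induction of the kind familiar from rank bounds in the cube [6]. The offsets $\phi(h)$ keep one split set from serving many pieces at once, an idea that also underlies the exponential example in [7].

**Lemma 2.2.** *If $|H|>4t(sd+1)$ and $j$ is active, then $o\in(o+Z_j)_t^{[m]}$.*

*Proof.* Call $o+\sum_{i=1}^\ell\sigma_iv_{j,i}(h_i)$, with $\sigma_i=\pm1$ and $h_i\in H$, a *node of depth $\ell$*. It belongs to $o+Z_j$. Its coordinate $z_{j,\ell}$ lies in $\mathbb Z+\frac12$, and all its other coordinates are integers. We show by downward induction that nodes of depth $\ell$ lie in $(o+Z_j)_t^{[m-\ell]}$. This is clear for $\ell=m$.

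Let $p$ have depth $\ell-1$, and fix a sign $\sigma$ and a split set $S(a,\gamma)$. Suppose that $p+\sigma v_{j,\ell}(h)\in S(a,\gamma)$. Then the coefficient of $z_{j,\ell}$ in $a$ is odd, and
$$a^T\big(p+\sigma v_{j,\ell}(h)\big)=\gamma+\tfrac12 .$$
This equation expresses $\phi(h)$ as a fixed affine function of $b(h)$. It therefore holds for at most $2sd+2$ elements $h$.

Given $t$ split sets, the two signs together exclude at most $4t(sd+1)<|H|$ elements. For any other $h$, both nodes $p\pm v_{j,\ell}(h)$ avoid all $t$ split sets. Their midpoint is $p$, which completes the induction. ∎

We next show that $o+Z_j$ remains free of integer points when it is thickened by the polytopes that follow it. The factors $(\xi-2)^j$ are used here: after division by $(\xi-2)^j$, the contributions of the later active indices vanish at $\xi=2$.

**Lemma 2.3.** *For every $j$ and all $\zeta_i\in Z_{j+i}$, $i\ge0$, the point $x=o+\sum_{i\ge0}\theta^i\zeta_i$ is not integral.*

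*Proof.* The terms with $i\ge1$ change $z_0$ by at most $\theta/(2-2\theta)\le\theta$. This settles the case of an idle $j$. Assume that $0\le j<r$ and that $x$ is integral.

Write the convex combinations defining $\zeta_0$ as expectations:
$$\zeta_0=\sum_{\ell=1}^m\mathbb E\big[\sigma_\ell v_{j,\ell}(h_\ell)\big],$$
where $(\sigma_\ell,h_\ell)$ is a random element of $\{\pm1\}\times H$. Put $\sigma_{m+1}=0$. We prove by induction that
$$|\mathbb E\sigma_\ell|\ge1-4\theta\qquad(\ell=1,\dots,m+1),\tag{1}$$
which is absurd for $\ell=m+1$. The case $\ell=1$ follows from the integrality of $z_0$.

We first bound the distant terms. All coordinates of points in the sets $Z_i$ are at most $M=2N^2$ in absolute value. The terms with $r-j\le i<2r-j$ are zero, and
$$\tau=\sum_{i\ge2r-j}\theta^i\zeta_i\quad\text{satisfies}\quad\|\tau\|_\infty\le2M\theta^{r+1}.$$
Let $\delta=8^{d+r}\cdot2M\theta^{r+1}$. As $s\ge4$ and $\theta<2^{-6s^2}$,
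$$4s2^dM\delta=32s\,2^{(4s^2+4s+3)r}\,\theta^{r+1}\le\theta .\tag{2}$$
The quotient of $\xi^p$ on division by $(\xi-2)^j$ has coefficients $\binom{j+i-1}{i}2^i\le4^p$, for $0\le i\le p-j$. Consequently, if a polynomial in $\tau$ is divided by $(\xi-2)^j$, then the coefficients of the quotient and its value at $2$ are all at most $\delta$ in absolute value.

Now assume (1) for some $\ell\le m$. Divide the block $f_\ell$ of $x$ by the monic polynomial $(\xi-2)^j$ and discard the remainder. The quotient is an integral tuple
$$A=\mathbb E[\sigma_\ell b(h_\ell)]+\sum_{i=1}^{r-j-1}\theta^i(\xi-2)^ig_i+\tau',\tag{3}$$
where each $g_i$ has coefficients in $[-1,1]$ and $\tau'$ is the quotient arising from $\tau$. The middle sum vanishes at $2$, and its coefficients are at most $\sum_{i\ge1}(3\theta)^i\le4\theta$ in absolute value.

Suppose that $\mathbb E\sigma_\ell\ge1-4\theta$. Then (2) and (3) give $\|A-\mathbb E\,b(h_\ell)\|_\infty\le9\theta$. So $A$ is a tuple of 0-1 polynomials of degree less than $d$, and each digit of $b(h_\ell)$ differs from the corresponding digit of $A$ with probability at most $9\theta$.

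By Markov's inequality, $b(h_\ell)$ is within Hamming distance $18\theta sd$ of $A$ with probability at least $1/2$. By property 3 of Lemma 2.1, only one element $h^*\in H$ has its digit vector this close to $A$. Thus $\Pr(h_\ell=h^*)\ge1/2>9\theta$, which forces $A=b(h^*)$.

Evaluating (3) at $\xi=2$ now gives $\|h^*-\mathbb E[\sigma_\ell h_\ell]\|_\infty\le\delta$. The vectors $\sigma_\ell h_\ell$ and $h^*$ are integral and have equal norms, so
$$\Pr(\sigma_\ell h_\ell\ne h^*)\le\mathbb E\|\sigma_\ell h_\ell-h^*\|_2^2=2(h^*)^T\big(h^*-\mathbb E[\sigma_\ell h_\ell]\big)\le2s2^d\delta .$$
As the elements of $H$ are nonnegative and nonzero, $\sigma_\ell h_\ell=h^*$ means that $\sigma_\ell=1$ and $h_\ell=h^*$. By (2),
$$\operatorname{dist}\Big(\mathbb E\big[\sigma_\ell(\phi(h_\ell)+\tfrac12)\big],\ \mathbb Z+\tfrac12\Big)\le2M\cdot2s2^d\delta\le\theta.\tag{4}$$
If instead $\mathbb E\sigma_\ell\le-(1-4\theta)$, the same argument applied to $-A$ and $-\sigma_\ell$ gives (4).

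Finally, the integer coordinate $z_{j,\ell}$ of $x$ differs from
$$\mathbb E\big[\sigma_\ell(\phi(h_\ell)+\tfrac12)\big]+\tfrac12\mathbb E\sigma_{\ell+1}$$
by at most $\|\tau\|_\infty\le\theta$. With (4), this yields $\frac12|\mathbb E\sigma_{\ell+1}|\ge\frac12-2\theta$, which is (1) for $\ell+1$. ∎

We now join the polytopes. Let $e_0,\dots,e_{2r-1}$ be the unit vectors of $\mathbb R^{2r}$, again indexed cyclically. For $\zeta\in Z_j$ put
$$p_j(\zeta)=\Big(o+\frac{\zeta}{1-\theta},\ \frac{e_j-\theta e_{j+1}}{1-\theta}\Big),$$
so that
$$(o+\zeta,e_j)=(1-\theta)\,p_j(\zeta)+\theta\,(o,e_{j+1}).\tag{5}$$
Let $K\subseteq E\times\mathbb R^{2r}$ be the convex hull of all the points $p_j(\zeta)$, and let $u=6s^2+1$.

**Lemma 2.4.** *The polytope $K$ contains every $(o,e_j)$ and no integer point. The polytope $2^uK$ is integral.*

*Proof.* The last claim holds because $o$ and the vertices of $Z_j$ are half-integral, while $1/(1-\theta)$ and $\theta/(1-\theta)$ have denominator $2^{6s^2}$.

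A point of $K$ has the form $\sum_i(1-\theta)\mu_i\,p_i(\zeta_i)$, with $\mu_i\ge0$, $\sum_i\mu_i=1/(1-\theta)$ and $\zeta_i\in Z_i$. Its last $2r$ coordinates are $\mu_i-\theta\mu_{i-1}$. They exceed $-1$ and sum to $1$. If they are integers, they therefore form a unit vector $e_j$. This happens exactly when
$$\mu_{j+i}=\theta^i/(1-\theta^{2r})\qquad(0\le i<2r).$$
The component in $E$ is then $o+\sum_{i\ge0}\theta^i\zeta_{j+i}$, with the $\zeta_i$ repeated periodically. By Lemma 2.3, it is not integral. The same weights with all $\zeta_i=0$ give $(o,e_j)\in K$. ∎

The base of our pyramid should be integral, so that no cut can remove any part of it. This takes only $u$ more variables.

**Lemma 2.5.** *There is an integral polytope $X\subseteq E\times\mathbb R^{2r}\times\mathbb R^u$ containing $K\times\{0\}$ such that, for each $w\in K\times\{0\}$, all mixed-integer points of $L(X,w)$ have $y=0$.*

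*Proof.* Define $q_0,\dots,q_u\in\mathbb Z^u$ by requiring the $i$th coordinate of $\lambda_0q_0+\dots+\lambda_uq_u$ to be $\lambda_0+\dots+\lambda_{i-1}-\lambda_i$, for $1\le i\le u$. Exactly one convex combination of these vectors is zero, namely the one with $\lambda_0=2^{-u}$ and $\lambda_i=2^{i-1-u}$ for $i\ge1$. Hence
$$X=\operatorname{conv}\big((2^uK\times\{q_0\})\cup\{(0,q_1),\dots,(0,q_u)\}\big)$$
contains $K\times\{0\}$.

Let $(x,y)\in L(X,w)$ with $y>0$. As $w$ occurs in $x$ with positive weight, $x$ is a convex combination $\lambda_0(2^up,q_0)+\sum_{i\ge1}\lambda_i(0,q_i)$ with $p\in K$ and all $\lambda_i>0$. Its last $u$ coordinates then lie in $(-1,1)$. If $x$ were integral they would vanish, giving $\lambda_0=2^{-u}$ and $x=(p,0)$. This contradicts Lemma 2.4. ∎

**Theorem 2.6.** *For every $\varepsilon\in(0,1)$ there are constants $C$ and $n_0$ with the following property. If $n\ge n_0$ and $2\le t\le2^{(1-\varepsilon)n}$, then there are an integral polytope $X\subseteq\mathbb R^n$ and a half-integral point $w\in X$ such that $y\le0$ holds at all mixed-integer points of $Q=L(X,w)$, and*
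$$\max\{y:(x,y)\in Q_t^{[k]}\}\ \ge\ C^{-1}\,t^{-Ck/n}\qquad\text{for all }k\ge0 .$$
*In particular, $y\le0$ has unbounded $t$-branch split rank.*

*Proof.* Choose $s\ge4$ with $(1-\varepsilon)(s^2+s+3)\le(1-\varepsilon/2)(s^2-2s-2)$. Choose $r_0\ge1$ so that $2^r>4s(s^2r+1)$ for all $r\ge r_0$, and let
$$r=r_0+\Big\lceil\frac{\log t}{s^2-2s-2}\Big\rceil .$$
Then $|H|\ge2^rt/s>4t(sd+1)$, so Lemma 2.2 applies.

The construction has $mr(s^2+s+1)+2r+6s^2+2$ integer variables. For $m=1$ this is at most $(1-\varepsilon/2)n+O_\varepsilon(1)$, which is at most $n$ when $n$ is large. Take the largest $m$ for which there are at most $n$ variables, and append variables fixed at zero to obtain exactly $n$. By maximality,
$$n=O_\varepsilon(mr)=O_\varepsilon(m\log t).\tag{6}$$

Let $X$ be as in Lemma 2.5 and let $w=(o,e_r,0)$. Every closure of $Q$ contains $X\times\{0\}$. Let $y_j(k)$ be the largest height of a point of $Q_t^{[k]}$ above $(o,e_j,0)$. By (5) and convexity,
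$$(o+Z_j)\times\{(e_j,0)\}\times\{\theta y_{j+1}(k)\}\subseteq Q_t^{[k]}.$$
Therefore $y_j(k)\ge\theta y_{j+1}(k)$ for every $j$. For active $j$, Lemma 2.2 gives the stronger inequality
$$y_j(k+m)\ge\theta y_{j+1}(k).$$

Start from $y_r(0)=1$ and go backwards around the cycle. Every step costs a factor $\theta$, and every active step gains $m$ rounds. The active steps come first in each cycle, so the $i$th active step is preceded by at most $i$ idle steps. Hence $Q_t^{[im]}$ contains a point of height at least $\theta^{2i}$. It follows that $Q_t^{[k]}$ contains a point of height at least $\theta^{2\lceil k/m\rceil}\ge\theta^2\theta^{2k/m}$. As $\theta$ depends only on $\varepsilon$, the result follows from (6). ∎

### 2.2 A matching bound for all polytopes

We now show that, for $t\ge n^{1+\varepsilon}$, the exponent in Theorem 2.6 is optimal up to a constant factor. In this subsection $n\ge2$, $\nu=n+1$, and all implied constants are absolute. For a bounded convex set $J$ with $0$ in its interior, $J^\circ$ is its polar and $\|v\|_J=\max_{u\in J^\circ}u^Tv$ is its gauge. We write $G$ for a standard Gaussian vector.

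We use three known results.

**(T)** *Talagrand's comparison theorem* [18, Section 8.6]. Suppose a random vector $W$ satisfies $\Pr(|u^TW|\ge\lambda)\le4e^{-\lambda^2/2}$ for all unit vectors $u$ and all $\lambda>0$. Then $\mathbb E\|W\|_J=O(\mathbb E\|G\|_J)$ for every $J$ as above.

**(N)** *The $\epsilon$-net theorem* [14, Chapter 10]. If a family of events has VC-dimension $v\ge1$ and each event has probability at least $p\in(0,\frac12]$, then some set of $O(vp^{-1}\ln p^{-1})$ points meets them all. Intersections of two half-spaces in $\mathbb R^{n+1}$ have VC-dimension $O(n)$.

**(M)** *E. Milman's mean-width bound for centroid bodies* [15]. If $U$ is a log-concave random vector in $\mathbb R^\nu$ with mean zero and identity covariance, then $\mathbb E_G\big(\mathbb E_U|U^TG|^\nu\big)^{1/\nu}=O(\nu\log^2\nu)$.

The next lemma says that a set lying well inside a lattice-free set is covered by few split sets. The combination of discrete Gaussians with (T) is due to Banaszczyk [2]. Aharonov and Regev [1] used samples of dual vectors to certify distance from a lattice.

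**Lemma 2.7.** *There is an absolute constant $c_0>0$ with the following property. Let $\Omega\subseteq\mathbb R^n\times\mathbb R$ be a bounded open convex set without mixed-integer points, and let $\Gamma$ be a centered Gaussian vector with nonsingular covariance $\Sigma$. Suppose $V\subseteq\Omega$ has diameter at most $R$ in the norm $(v^T\Sigma^{-1}v)^{1/2}$, where $R\ge2$, and that $\mathbb E\|\Gamma\|_{\Omega-z}\le c_0$ for all $z\in V$. Then $V$ is covered by $O(nR\ln R)$ split sets.*

*Proof.* Project $\Omega$, $V$ and $\Gamma$ onto $\mathbb R^n$. This increases neither the gauges nor the diameter. After a linear change of coordinates, $\Gamma=G$ and $\Omega$ misses a lattice $\Lambda$. The normals of split sets are now the vectors of the dual lattice $\Lambda^*$.

For a discrete set $Y$, let $\omega(Y)=\sum_{v\in Y}e^{-\|v\|_2^2/2}$. Choose $a\in\Lambda^*$ with probability proportional to $e^{-2\pi^2\|a\|_2^2}$. By Poisson summation,
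$$f(x):=\frac{\omega(\Lambda-x)}{\omega(\Lambda)}=\mathbb E\cos(2\pi a^Tx)\le1 .\tag{7}$$

We claim that $f(x)<1/2$ for $x\in V$. Otherwise, choose $W\in\Lambda-x$ with probability proportional to $e^{-\|W\|_2^2/2}$. Completing the square gives
$$\mathbb Ee^{u^TW}=e^{\|u\|_2^2/2}\,\frac{f(x+u)}{f(x)}\le2e^{\|u\|_2^2/2}.$$
Thus (T) applies, and $\mathbb E\|W\|_{\Omega-x}<1$ if $c_0$ is small enough. Some value of $x+W$ is then a lattice point in $\Omega$, a contradiction. By the claim and (7),
$$\Pr(a^Tx\notin\mathbb Z)\ge1/4\qquad(x\in V).$$

The same completion of the square, for the unshifted lattice $2\pi\Lambda^*$, gives $\mathbb Ee^{2\pi u^Ta}\le e^{\|u\|_2^2/2}$. Expanding at $u=0$ yields $\mathbb E(u^Ta)^2\le\|u\|_2^2/(4\pi^2)$. Fix $x_0\in V$. For each $x\in V$, Chebyshev's inequality shows that, with probability at least $1/8$, both $a^Tx\notin\mathbb Z$ and $|a^T(x-x_0)|\le R$.

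Choose $\gamma$ uniformly among the integers within $\lceil R\rceil$ of $\lfloor a^Tx_0\rfloor$. Then for each $x\in V$,
$$\Pr(0<a^Tx-\gamma<1)\ge\frac1{8(2R+3)}.$$
Each of these events is an intersection of two half-spaces in the variables $(a,\gamma)$. The lemma follows from (N). ∎

Let $B\subseteq\mathbb R^\nu$ be a convex body. Its *universal barrier* is $F(z)=\ln\operatorname{vol}((B-z)^\circ)$, defined on $\operatorname{int}B$. Write $\|v\|_c=(v^T\nabla^2F(c)v)^{1/2}$. Lee and Yue [12] proved that $F$ is a $\nu$-self-concordant barrier. We need the following standard consequences [16, Sections 4.1 and 4.2], for $c,z\in\operatorname{int}B$.

- **(B1)** The function $e^{-F/\nu}$ is concave.
- **(B2)** If $\|v\|_c<1$, then $c+v\in\operatorname{int}B$.
- **(B3)** $F(z)-F(c)-\nabla F(c)^T(z-c)\ge\|z-c\|_c-\ln(1+\|z-c\|_c)$.

**Lemma 2.8.** *Let $c\in\operatorname{int}B$, and let $\Gamma$ be a centered Gaussian vector with covariance $\preceq\nabla^2F(c)^{-1}$. Then $\mathbb E\|\Gamma\|_{B-c}=O(\log^2n)$.*

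*Proof.* Let $U$ be uniform on $(B-c)^\circ$, and choose coordinates in which its covariance is the identity. For small $v$, the map $u\mapsto u/(1-u^Tv)$ sends $(B-c)^\circ$ onto $(B-c-v)^\circ$, with Jacobian $(1-u^Tv)^{-\nu-1}$. Thus $F(c+v)-F(c)=\ln\mathbb E(1-U^Tv)^{-\nu-1}$, and
$$\|v\|_c^2=(\nu+1)(\nu+2)\,\mathbb E(U^Tv)^2-(\nu+1)^2(\mathbb EU^Tv)^2\ge\nu^2\|v\|_2^2 .$$
So $G/\nu$ is distributed as the sum of $\Gamma$ and an independent centered Gaussian vector. With $J=(B-c)^\circ-\mathbb EU$, Jensen's inequality gives
$$\mathbb E\|\Gamma\|_{B-c}\le\nu^{-1}\,\mathbb E\max_{u\in J}u^TG .$$
Fix $G$, and let $|u^TG|$ attain its maximum over $J$ at $u_0$. On $\frac23u_0+\frac13J$, which has a $3^{-\nu}$ fraction of the volume of $J$, this function is at least a third of its maximum. The maximum is therefore at most $9\big(\mathbb E_U|(U-\mathbb EU)^TG|^\nu\big)^{1/\nu}$. Now apply (M). ∎

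We can now estimate the effect of one round. We measure the height $y$ of a point $z=(x,y)$ relative to the concave function $\psi=e^{-F/(2\nu)}$.

**Lemma 2.9.** *There is an absolute constant $C_1$ with the following property. Suppose that $y\le0$ at all mixed-integer points of $B$, that $1\le\lambda\le\nu/2$, and that $t\ge C_1e^{20\lambda}n\log^3n$. Let $Q\subseteq\operatorname{int}B$ be compact and convex, and let $\mu>0$. If $y\le\mu\psi(z)$ on $Q$, then $y\le e^{-\lambda/\nu}\mu\psi(z)$ on $Q_t^{[1]}$.*

*Proof.* Fix $c\in\operatorname{int}B$, and put
$$\rho=e^{-\lambda/\nu},\qquad \bar y=\mu\psi(c),\qquad\alpha(z)=1-\frac{\nabla F(c)^T(z-c)}{2\nu},\qquad\beta(z)=\frac{\psi(z)}{\psi(c)} .$$
We show that $t$ split sets cover
$$V=\{z\in Q:y>\rho\bar y\,\alpha(z)\}.$$
The linear inequality $y\le\rho\bar y\alpha(z)$ is then valid for $Q_t^{[1]}$. Evaluating it at $z=c$, for each $c\in Q_t^{[1]}$, proves the lemma.

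By (B1), $0<\beta^2\le2\alpha-1\le\alpha^2$ on $\operatorname{int}B$. For $z\in V$ we thus have $\alpha>1/2$ and $\rho\alpha<y/\bar y\le\beta\le\alpha$. In particular $\rho^2\alpha^2<2\alpha-1$. As $\rho\ge e^{-1/2}$, we obtain
$$\alpha<2\rho^{-2},\qquad(1-1/\alpha)^2<1-\rho^2,\qquad \bar y/4<y<6\bar y.\tag{8}$$
Let $\Delta=F(z)-F(c)-\nabla F(c)^T(z-c)$. Using $\beta>\rho\alpha$ and $\ln\alpha\ge1-1/\alpha$, we get
$$\Delta=2\nu(\alpha-1-\ln\beta)\le2\nu\alpha(1-1/\alpha)^2+2\lambda\le4\nu(\rho^{-2}-1)+2\lambda\le18\lambda .$$
By (B3), $\|z-c\|_c\le2\Delta+1\le37\lambda$. Together with (8), this shows that $V$ has diameter at most $80\lambda$ in the Euclidean norm given by
$$|v|^2=\|v\|_c^2+(v_y/\bar y)^2,$$
where $v_y$ is the last coordinate of $v$.

We next bound how close a point $z\in V\setminus\{c\}$ can be to the boundary of $B$. Let the ray $c+\tau(z-c)$ meet the boundary at $\tau=T>1$. By (B2), $\|z-c\|_{c+\tau(z-c)}\ge1/(T-\tau)$ for $0\le\tau\le1$. Taylor's formula gives
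$$\Delta\ge\int_0^1\frac{1-\tau}{(T-\tau)^2}\,d\tau=\ln\frac T{T-1}-\frac1T .$$
Hence $1-1/T\ge\delta:=e^{-18\lambda-1}$. By convexity, $z+\delta(B-c)\subseteq B$. This inclusion also holds for $z=c$.

Let $\Omega=\operatorname{int}B\cap\{y>0\}$. This set contains $V$ and has no mixed-integer point. By the last inclusion and (8),
$$\|v\|_{\Omega-z}\le\delta^{-1}\|v\|_{B-c}+4|v_y|/\bar y\qquad(z\in V).$$
Let $\Gamma$ be the standard Gaussian vector for the norm $|\cdot|$. Its covariance is at most $\nabla^2F(c)^{-1}$, and its last coordinate has variance at most $\bar y^2$. By Lemma 2.8,
$$\mathbb E\|\Gamma\|_{\Omega-z}=O(e^{18\lambda}\log^2n)\qquad(z\in V).$$
After scaling $\Gamma$ down, we can apply Lemma 2.7 with $R=O(\lambda e^{18\lambda}\log^2n)$. It covers $V$ with $O(nR\ln R)=O(e^{20\lambda}n\log^3n)$ split sets. ∎

**Theorem 2.10.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, let $Q\subseteq\mathbb R^n\times\mathbb R^l$ be a polytope, and let $g$ be an affine function with $g\le0$ at all mixed-integer points of $Q$. There is a number $A$, depending only on $Q$ and $g$, such that*
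$$\operatorname{gap}_{t,k}(Q,g)\le A\Big(\frac{t}{n\log^3n}\Big)^{-k/(160n)}$$
*whenever $C_0\,n\log^3n\le t\le2^n$ and $k\ge0$.*

*Proof.* The map $(x,y)\mapsto(x,g(x,y))$ sends each closure of $Q$ into the corresponding closure of its image. We may therefore assume that $l=1$, that $g=y$, and that $Q\neq\emptyset$.

Write $Q=\{z:a_i^Tz\le b_i\}$ with unit vectors $a_i$, and let $B_\eta=\{z:a_i^Tz\le b_i+\eta\}$ for $0<\eta\le1$. Only finitely many integer vectors $x$ lie in the projection of $B_1$. If the fiber of $Q$ over such an $x$ is empty, then so is the fiber of $B_\eta$ for small $\eta$. Otherwise, the top point of the fiber has $y\le0$ and satisfies with equality a constraint whose $y$-coefficient is positive. Hence there are $\eta_0\in(0,1]$ and $\kappa\ge0$ such that, for $\eta\le\eta_0$, all mixed-integer points of $B_\eta$ satisfy $y\le\kappa\eta$.

Let $\psi$ be the function associated with $B_\eta$, scaled to have maximum $1$. It is positive and concave, and $B_\eta$ contains the ball of radius $\eta$ around each point of $Q$. Therefore $\psi\ge\eta/(3\operatorname{diam}B_1)$ on $Q$. It follows that
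$$y-\kappa\eta\le(A'/\eta)\,\psi(z)\quad\text{on }Q,$$
where $A'>0$ depends only on $Q$ and its chosen description.

Put $\lambda=\frac1{40}\ln\big(t/(n\log^3n)\big)$. If $C_0\ge\max\{e^{40},C_1^2\}$, the conditions on $\lambda$ and $t$ in Lemma 2.9 hold. Applying that lemma $k$ times, with $y-\kappa\eta$ as the last coordinate, gives
$$y\le\kappa\eta+e^{-k\lambda/\nu}A'/\eta\quad\text{on }Q_t^{[k]}.$$
With $\eta=\eta_0e^{-k\lambda/(2\nu)}$, the right-hand side is $(\kappa\eta_0+A'/\eta_0)\,e^{-k\lambda/(2\nu)}$. The theorem follows because $\nu\le2n$. ∎

The two theorems together determine the rate.

**Corollary 2.11.** *For every $\varepsilon\in(0,1)$ there are positive constants $c$, $C$ and $n_0$ such that, for $n\ge n_0$ and $n^{1+\varepsilon}\le t\le2^{(1-\varepsilon)n}$,*
$$t^{-C/n}\le\operatorname{rate}(n,t)\le t^{-c/n}.$$

*Proof.* The lower bound follows from Theorem 2.6. For large $n$ and $t\ge n^{1+\varepsilon}$, we have $t/(n\log^3n)\ge t^{\varepsilon/3}\ge C_0$. Theorem 2.10 then gives the upper bound with $c=\varepsilon/480$. ∎

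## 3 Concluding comments

Dash and Günlük [9] noted that their volume argument cannot be extended to a much larger number of branches, since polynomially many split sets cover any lattice-free convex body up to a set of volume zero. Theorem 2.6 avoids this obstacle by working with finitely many half-integral points, which may lie on the boundaries of the split sets.

Some cases remain open in our analysis. The lower bound holds for every $2\le t\le2^{(1-\varepsilon)n}$, including $t=n-1$, but the upper bound needs $t\ge C_0n\log^3n$, and we have matched the two only for $t\ge n^{1+\varepsilon}$. Our base polytope is also far more complicated than the Li–Richard simplex, and the offsets $\phi$ are chosen at random. It would be interesting to know whether the same rate is attained by an explicit set with polynomially many inequalities.
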